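# Optimal noise thresholds for matching correlated VAR time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a hidden matching between a Gaussian VAR(1) series of length $T$ in $\mathbb R^d$ and a shuffled copy perturbed at noise level $\sigma$. For system matrices with $\|A\|<1$, Araya and Tyagi proved that linear assignment succeeds under the conditions on $\sigma^2$ known for independent points, up to a factor proportional to $(1-\|A\|)^5$. We improve their bound in every dimension. For fixed $d$, we show that the correct worst-case factor is $\max\{1-\|A\|,1/T\}^{1-1/d}$, including when $\|A\|=1$.

We then remove the stability assumption. For every fixed matrix $A$, perfect recovery is possible if and only if
$$\sigma^d\sum_{1\le a<b\le T}\det\operatorname{Cov}(x_b-x_a)^{-1/2}\to0,$$
where $(x_t)$ is the base series. A polynomial-time estimator that knows neither $A$ nor $\sigma$ attains this threshold. Linear assignment attains it whenever the spectral radius of $A$ differs from one, but can miss it by a factor $\sqrt T$ at a unit root. We also obtain minimax rates for the number of mismatched points.

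## 1 Introduction

Suppose we observe two clouds of $T$ points in $\mathbb R^d$, stored as the columns of $X,X^\#\in\mathbb R^{d\times T}$. The second cloud is a noisy and relabeled version of the first, and the task is to undo the relabeling. For independent standard Gaussian points, Gaussian noise of size $\sigma$ and fixed $d$, this problem is well understood. Linear assignment makes no mistakes when $\sigma\ll T^{-2/d}$ and makes $o(T)$ mistakes when $\sigma\ll T^{-1/d}$ [9], and both conditions are necessary for every estimator [14]. Araya and Tyagi [2] introduced a version in which the points and the noise are vector autoregressive (VAR) time series.

**Motivation for going beyond stable dynamics.** The guarantees in [2] deteriorate quickly as the series becomes persistent. They do not apply to random walks or growing processes, which are basic models for positions, prices and incomes. Persistence has two opposite effects: it spreads the points apart, and it lets the noise accumulate. We determine how these effects combine, both for linear assignment and for the best possible estimator.

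### 1.1 The correlated VAR model

Let $A\in\mathbb R^{d\times d}$ be the system matrix (denoted $A^*$ in [2]), and let $\xi_t,\tilde\xi_t$, $t\ge1$, be independent $\mathcal N(0,I_d)$ vectors. Starting from $x_0=\tilde x_0=0$, set
$$x_t=Ax_{t-1}+\xi_t,\qquad \tilde x_t=A\tilde x_{t-1}+\tilde\xi_t,\qquad y_t=x_t+\sigma\tilde x_t ,$$
where $\sigma>0$. For $T\ge2$ and an unknown permutation $\pi^*$ of $[T]$, we observe $x_t$ and $x^\#_t=y_{\pi^*(t)}$ for $t\in[T]$. The error set of an estimator $\hat\pi$ is
$$\mathcal E(\hat\pi)=\{t\in[T]:\hat\pi(t)\ne\pi^*(t)\}.$$
*Perfect recovery* means that $\mathbb P(\hat\pi=\pi^*)\to1$ as $T\to\infty$. The linear assignment (LA) estimator is
$$\hat\pi_{\rm LA}\in\operatorname*{argmax}_{\pi\in\mathcal S_T}\ \sum_{t=1}^T\langle x_t^\#,x_{\pi(t)}\rangle .$$

The three parts of [2, Theorem 1] concern perfect recovery, constant error and sublinear error. Together they state that, if $\|A\|<1$, then
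$$\mathbb E|\mathcal E(\hat\pi_{\rm LA})|=O\bigg(T^2\Big(1+\frac{(1-\|A\|)^5}{4\sigma^2}\Big)^{-d/2}\bigg)\tag{1.1}$$
whenever the right-hand side is $o(T)$. That paper leaves open the information-theoretic limits, the optimality of LA, and the extension to spectral radius $\rho(A)\le1$ or $\rho(A)>1$.

### 1.2 Contributions

1. We prove (1.1) with $\max\{1-\|A\|^2,1/T\}$ in place of $(1-\|A\|)^5$, with leading constant one, for all $d,T,\sigma$ and all $\|A\|\le1$. A refinement of this bound gives the worst-case error of LA up to constants depending only on $d$ (Theorem 1).

2. We find the threshold for perfect recovery for every fixed matrix $A$. It is attained in polynomial time without knowledge of $A$ or $\sigma$. Above it, every estimator fails with probability tending to one (Theorem 2).

3. For $\rho(A)\le1$, we bound the expected number of errors of every estimator from below (Theorem 3). If $\rho(A)<1$, LA matches this bound at all noise levels. If $\rho(A)=1$, LA can be far from optimal, and our estimator matches the bound up to an additive $O(1/T)$ on a range of $\sigma$ larger than that in (1.1).

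### 1.3 Related work

**Matching point clouds.** Kunisky and Niles-Weed [9] analyzed the case $A=0$ by counting augmenting cycles, and Wang, Wu, Xu and Yolou [14] proved converses. Schwengber and Oliveira [12] obtained the minimax rate $\min\{T,\sigma^dT^2\}$ for general independent points in fixed dimension. Our lower bounds use the idea, common to these papers, of exchanging two nearby points. Sharp results for independent points in high dimension appear in [6, 15]. For $A=0$ and growing $d$, the constants in [9] are better than ours.

**Matching dependent data.** The closest work is [2], and we know of no later improvement of (1.1). Burman, Choudhury and Dey [5] study a different model, namely regression with dependent errors and block permutations.

**Learning and tracking dynamical systems.** Least squares estimation of $A$ is analyzed in [13] for $\rho(A)\le1$. For $\rho(A)>1$ it can be inconsistent [11]. We need only a crude result of the type in [13], which we prove for completeness. Growth estimates for marginally stable systems related to our Lemma 2(i) appear in [7]. Our sequential estimator is a form of the nearest-neighbor filter from target tracking [3].

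**Self-intersections of Gaussian processes.** Our threshold is expressed through an expected self-intersection local time. To control correlations between near-intersections we prove a discrete form of local nondeterminism, a notion due to Berman [4] and Pitt [10].

### 1.4 Notation

We use $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the positive semidefinite order, and $\mathcal S_T$ for the permutations of $[T]$. The $\sigma$-field generated by $(\xi_t,\tilde\xi_t)_{t\le n}$ is $\mathcal F_n$. For $k\ge1$ and $1\le a<b$, put
$$\Gamma_k=\operatorname{Cov}(x_k)=\sum_{j=0}^{k-1}A^j(A^j)^\top,\qquad \Sigma_{ab}=\Sigma_{ba}=\operatorname{Cov}(x_b-x_a).$$
The recursion for $x_t$ gives
$$\Gamma_{k+l}=\Gamma_k+A^k\Gamma_l(A^k)^\top,\qquad \Sigma_{ab}=\Gamma_{b-a}+(A^{b-a}-I)\Gamma_a(A^{b-a}-I)^\top .\tag{1.2}$$
Since also $\Sigma_{ab}\preceq2\Gamma_a+2\Gamma_b$, we have
$$I\preceq\Gamma_{b-a}\preceq\Sigma_{ab}\preceq4\Gamma_b.\tag{1.3}$$

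The main quantities in our results are
$$g_k=(\det\Gamma_k)^{-1/2},\qquad G_T=\sum_{k=1}^Tg_k,\qquad V_T=\sum_{1\le a<b\le T}(\det\Sigma_{ab})^{-1/2},$$
$$s=\frac{\sigma}{\sqrt{1+\sigma^2}},\qquad \mu=s^dV_T .$$
We set $V_0=0$. Note that $1\le G_T\le T$ and $V_T\le TG_T$.

If $Z$ is a Gaussian vector in $\mathbb R^d$ with covariance $\Sigma$ and any mean, bounding its density gives
$$\mathbb P(\|Z\|\le r)\le r^d(\det\Sigma)^{-1/2}.\tag{1.4}$$

When $\rho(A)\le1$, the positive constants $c,C$ depend only on $d$, on an upper bound $R$ for $\|A\|$, and on any displayed subscripts. They may change from line to line. Statements about a specific estimator hold for every $\pi^*$, and by relabeling we prove them for $\pi^*=\mathrm{id}$.

## 2 Linear assignment and a sequential estimator

### 2.1 Sharp guarantees for linear assignment

**Theorem 1.** *Let $d\ge1$, $T\ge2$ and $\sigma>0$, and write $\mathcal E=\mathcal E(\hat\pi_{\rm LA})$. For $\theta\in[0,1]$, put $\delta=\max\{1-\theta^2,1/T\}$ and $\nu=\sigma^dT^2\delta^{-(d-1)/2}$.*

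*(i) For every $A\in\mathbb R^{d\times d}$,*
$$\mathbb E|\mathcal E|\le T^2\Big(1+\frac1{4\sigma^2\|\Gamma_T\|}\Big)^{-d/2}.$$

*(ii) If $\|A\|\le\theta$, then $1/\|\Gamma_T\|\ge\delta$, and*
$$\mathbb E|\mathcal E|\le4T^2\Big(1+\frac1{4\sigma^2}\Big)^{-1/2}\Big(1+\frac\delta{4\sigma^2}\Big)^{-(d-1)/2}\le2^{d+2}\nu .$$

*(iii) If $A=\operatorname{diag}(\theta,0,\dots,0)$, then for some $c_d>0$ depending only on $d$,*
$$\mathbb E|\mathcal E|\ge c_d\min\{T,\nu\},\qquad \mathbb P(\mathcal E\ne\emptyset)\ge c_d\min\{1,\nu\}.$$

Since $\delta\ge(1-\theta)^5$, parts (i) and (ii) contain all three statements of [2, Theorem 1].

**Remark 1 (On the exponent $1-1/d$).** For fixed $d$, LA achieves perfect recovery uniformly over $\|A\|\le\theta$ if and only if
$$\sigma^2\ll\delta^{1-1/d}\,T^{-4/d}.$$
Its expected error is uniformly $o(T)$ if and only if $\sigma^2\ll\delta^{1-1/d}T^{-2/d}$. Here $\theta$ may depend on $T$. For $d\ge2$, some loss as $\theta\to1$ is therefore a property of the estimator itself.

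### 2.2 Sequential approach for estimating $\pi^*$

Remark 1 leads to the following question.

> *For a given system matrix, how much noise can any estimator tolerate, and can this level be reached efficiently?*

LA has to cope with the accumulated noise $\sigma\tilde x_t$. Once $y_{t-1}$ has been identified, however, all of this noise except $\sigma\tilde\xi_t$ can be predicted. This suggests matching the points in temporal order.

**Algorithm 1 (Sequential matching).** Input: $X,X^\#$. Output: $\hat\pi_{\rm seq}$.

1. If $\|x_T\|>e^{\sqrt T}$, return $\hat\pi_{\rm LA}$.
2. Compute $\hat A=\big(\sum_{t<T}x_{t+1}x_t^\top\big)\big(\sum_{t<T}x_tx_t^\top\big)^\dagger$.
3. Set $\hat y_0=0$. For $t=1,\dots,T$, set
$$p_t=x_t+\hat A(\hat y_{t-1}-x_{t-1}),\qquad j(t)\in\operatorname*{argmin}_{j\in[T]}\|x_j^\#-p_t\|,\qquad \hat y_t=x^\#_{j(t)} .$$
4. Return any permutation that maps $j(t)$ to $t$ whenever the value $j(t)$ was selected only once.

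Step 1 detects explosive dynamics. For fixed $d$, Steps 2–4 take $O(T^2)$ arithmetic operations.

**Theorem 2.** *Fix $d$ and any $A\in\mathbb R^{d\times d}$. Let $T\to\infty$, with $\sigma=\sigma(T)$.*

*(i) If $\mu\to0$, then $\hat\pi_{\rm seq}$ achieves perfect recovery. If in addition $\rho(A)\ne1$, so does $\hat\pi_{\rm LA}$.*

*(ii) Let $\pi^*$ be uniform on $\mathcal S_T$. There is $c_A>0$ such that every estimator $\hat\pi$, even one that knows $A$ and $\sigma$, satisfies*
$$\mathbb P(\hat\pi\ne\pi^*)\ge c_A\min\{1,\mu\}.$$
*If $\mu\to\infty$, then $\mathbb P(\hat\pi\ne\pi^*)\to1$.*

Since $V_T\ge V_2>0$, the condition $\mu\to0$ is equivalent to $\sigma^dV_T\to0$. Since $V_T\le T^2$, the condition $\sigma\ll T^{-2/d}$ for independent points suffices for every $A$.

**Remark 2 (Examples).** In the table, $A_0$ is a fixed block, possibly empty, with $\rho(A_0)<1$.

| System matrix | Order of $V_T$ | Perfect recovery is possible iff |
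|---|---|---|
| $\rho(A)<1$ | $T^2$ | $\sigma\ll T^{-2/d}$ |
| $\operatorname{diag}(1,A_0)$ | $T^{3/2}$ | $\sigma\ll T^{-3/(2d)}$ |
| $\operatorname{diag}(I_2,A_0)$ | $T\log T$ | $\sigma\ll(T\log T)^{-1/d}$ |
| $\operatorname{diag}(I_m,A_0)$, $m\ge3$ | $T$ | $\sigma\ll T^{-1/d}$ |
| $2\times2$ Jordan block with eigenvalue $1$ | $T^{1/2}$ | $\sigma\ll T^{-1/4}$ |
| $\rho(A)>1$ | $1$ | $\sigma\to0$ |

To check the table, put $k=b-a$. In the first four rows, (1.2) and (1.3) give $\det\Sigma_{ab}\asymp k^m$, where $m$ is the size of the identity block. In the fifth row, $\det\Sigma_{ab}=k^2+k^2(k^2-1)/12+k^3a\asymp k^3b$. The last row is part of Lemma 1.

**Theorem 3.** *Suppose $\rho(A)\le1$ and $\|A\|\le R$.*

*(i) If $\pi^*$ is uniform, then every estimator, even one that knows $A$ and $\sigma$, satisfies*
$$\mathbb E|\mathcal E(\hat\pi)|\ge\frac{c\,\mu}{1+s^dG_T}.$$

*(ii) If $\varepsilon>0$ and $\sigma^dG_T\le T^{-\varepsilon}$, then $\mathbb E|\mathcal E(\hat\pi_{\rm seq})|\le C_\varepsilon(\mu+1/T)$.*

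**Remark 3 (When is LA optimal?).** For fixed $A$ with $\rho(A)<1$, the norm $\|\Gamma_T\|$ is bounded. Theorems 1(i) and 3(i) then show that LA attains the minimax rate $\min\{T,s^dT^2\}$ for all $\sigma$.

For $A=\operatorname{diag}(1,0,\dots,0)$, Theorem 1 shows that LA achieves perfect recovery if and only if $\sigma\ll T^{-1/2-3/(2d)}$. Algorithm 1 tolerates noise larger by a factor $\sqrt T$.

**Remark 4 (The range in Theorem 3).** If $\rho(A)=1$, testing $\Gamma_k$ on a left eigenvector gives $\det\Gamma_k\ge\|\Gamma_k\|\ge k$. Hence $G_T\le2\sqrt T$. Theorem 3(ii) thus covers all $\sigma^d\le T^{-1/2-\varepsilon}$, whereas (1.1) requires $\sigma^d\ll T^{-1}$.

## 3 Analysis for linear assignment

We first prove the upper bounds in Theorem 1. We then state a proposition on close pairs, which yields part (iii) and is used again in Sections 4 and 5. Throughout this section, $\mathcal E=\mathcal E(\hat\pi_{\rm LA})$ and $\lambda=\|\Gamma_T\|$.

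### 3.1 Counting pairs: proof of Theorem 1(i) and (ii)

The upper bounds in [2, 9, 12] sum over augmenting cycles of all lengths. We show that a sum over pairs suffices. For $a\ne b$, define
$$h_{ab}=\sigma\langle\tilde x_a,x_b-x_a\rangle-\tfrac12\|x_b-x_a\|^2 .$$
Write $\pi=\hat\pi_{\rm LA}$. Since $\pi$ permutes $\mathcal E$,
$$\sum_{a\in\mathcal E}\langle x_a,x_{\pi(a)}-x_a\rangle=-\frac12\sum_{a\in\mathcal E}\|x_{\pi(a)}-x_a\|^2 .$$
Comparing the objective at $\pi$ with its value at the identity therefore gives $\sum_{a\in\mathcal E}h_{a\pi(a)}\ge0$. For every $\beta>0$, it follows that
$$|\mathcal E|\le\sum_{a\in\mathcal E}\big(1+\beta h_{a\pi(a)}\big)\le\sum_{a\ne b}e^{\beta h_{ab}} .$$

Take $\beta=1/(2\lambda\sigma^2)$ and write $u=x_b-x_a$. The vector $\tilde x_a$ is independent of $X$ and has covariance $\Gamma_a\preceq\lambda I$. Thus
$$\mathbb E[e^{\beta h_{ab}}\mid X]\le\exp\Big(\frac{\beta^2\sigma^2\lambda-\beta}2\|u\|^2\Big)=\exp\Big(-\frac{\|u\|^2}{8\lambda\sigma^2}\Big).$$
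Integrating over $u\sim\mathcal N(0,\Sigma_{ab})$ yields
$$\mathbb E|\mathcal E|\le\sum_{a\ne b}\det\Big(I+\frac{\Sigma_{ab}}{4\lambda\sigma^2}\Big)^{-1/2}.\tag{3.1}$$
Part (i) follows because $\Sigma_{ab}\succeq I$.

Now suppose $\|A\|\le\theta\le1$. Then $\lambda\le\sum_{j<T}\theta^{2j}\le1/\delta$. By (1.2), the sequence $\|\Gamma_k\|$ is nondecreasing and subadditive. Hence $\lambda\le\lceil T/k\rceil\|\Gamma_k\|$, which gives
$$\|\Gamma_k\|\ge\frac{\lambda k}{2T},\qquad 1\le k\le T.\tag{3.2}$$
For $k=|b-a|$, one eigenvalue of $\Sigma_{ab}$ is therefore at least $\lambda k/(2T)$, and the others are at least one. Consequently,
$$\det\Big(I+\frac{\Sigma_{ab}}{4\lambda\sigma^2}\Big)\ge\frac k{2T}\Big(1+\frac1{4\sigma^2}\Big)\Big(1+\frac\delta{4\sigma^2}\Big)^{d-1}.$$
Part (ii) follows from (3.1) and the estimate
$$2\sum_{k=1}^{T-1}(T-k)\sqrt{2T/k}\le2\sqrt{2T}\int_0^T\frac{T-z}{\sqrt z}\,dz=\frac{8\sqrt2}3T^2<4T^2.\qquad\blacksquare$$

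### 3.2 Close pairs: proof of Theorem 1(iii)

The following proposition is proved in Section 3.4.

**Proposition 1.** *Suppose $\rho(A)\le1$ and $\|A\|\le R$. Let $\ell\ge2$ and $r>0$, and let $v_1,\dots,v_\ell\in\mathbb R^d$ be deterministic. Define a graph on $[\ell]$ by joining distinct $a,b$, written $a\sim b$, when*
$$\|(x_a+v_a)-(x_b+v_b)\|\le r .$$
*Let $N$ be its number of edges and $N_a$ the degree of $a$.*

*(i) For $a\ne b$, we have $\mathbb P(a\sim b)\le r^d(\det\Sigma_{ab})^{-1/2}$ and*
$$\mathbb E\big[\mathbb 1_{a\sim b}(N_a+N_b-2)\big]\le Cr^dG_\ell\,\mathbb P(a\sim b).$$

*(ii) $\mathbb EN^2\le r^dV_\ell+C(r^dV_\ell)^2$.*

*(iii) If $F\subseteq[\ell]$ has $2n$ elements, then $\mathbb P(N_a\ge1\text{ for all }a\in F)\le C_n(r^dG_\ell)^n$.*

Let $A=\operatorname{diag}(\theta,0,\dots,0)$. We may take $R=1$, so all constants below depend only on $d$. Since $\theta^2\ge1-\delta$ and $\delta\ge1/T$,
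$$(1-e^{-1})/\delta\le\lambda\le T .$$
By (3.2), $G_T\le3T/\sqrt\lambda$, and so $V_T\le3T^2/\sqrt\lambda$. For a small constant $c_0\in(0,1]$, define $r$ and $\nu'$ by
$$r^d=\min\big\{(\sigma\sqrt\lambda)^d,\ c_0\sqrt\lambda/T\big\},\qquad \nu'=\frac{r^dT^2}{\sqrt\lambda}=\min\big\{\sigma^dT^2\lambda^{(d-1)/2},\ c_0T\big\}.$$
Then $r\le1$, $r^dG_T\le3c_0$ and $r^dV_T\le3\nu'$. We use the graph of Proposition 1 with $\ell=T$ and $v_t=0$.

There are at least $T^2/9$ pairs with $b-a\ge T/2$. For such a pair, the vectors $u=x_b-x_a$ and $\tilde u=\tilde x_b-\tilde x_a$ are independent, with covariance $\operatorname{diag}(\alpha,2,\dots,2)$. Subadditivity and (1.3) give $\lambda/2\le\alpha\le4\lambda$. Call the pair *bad* if
$$\|u\|\le r\quad\text{and}\quad\|u\|^2+\sigma\langle u,\tilde u\rangle<0 .$$
The second condition says that $\langle y_b-y_a,x_b-x_a\rangle<0$. If $\hat\pi_{\rm LA}$ fixed both $a$ and $b$, exchanging them would increase the objective. Thus every bad pair meets $\mathcal E$.

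The density of $u$ is at least $c/\sqrt\lambda$ on the unit ball. The event $\{\|u\|\le r,\ |u_1|\ge\|u\|/2\}$ therefore has probability at least $cr^d/\sqrt\lambda$. Given $u$ in this event, $\sigma\langle u,\tilde u\rangle$ is a centered Gaussian with standard deviation at least
$$\sigma\sqrt{\lambda/2}\,\|u\|/2\ge\|u\|^2/3 .$$
The pair is then bad with conditional probability bounded below. So the number $N'$ of bad pairs satisfies $\mathbb EN'\ge c_1\nu'$, where $c_1$ does not depend on $c_0$.

By Proposition 1(i), the expected number of edges that touch another edge is at most $Cr^dG_T\,r^dV_T\le9Cc_0\nu'$. Fix $c_0$ so that this is at most $c_1\nu'/2$. The bad pairs that touch no other edge are disjoint, and hence
$$\mathbb E|\mathcal E|\ge c_1\nu'/2\ge c\min\{T,\nu\}.$$
Finally, $N'\le N$, so Cauchy–Schwarz and Proposition 1(ii) give
$$\mathbb P(\mathcal E\ne\emptyset)\ge\frac{(\mathbb EN')^2}{\mathbb EN^2}\ge c\min\{1,\nu'\}\ge c\min\{1,\nu\}.\qquad\blacksquare$$

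### 3.3 Matrices with $\rho(A)\ne1$

We now prove the statement about LA in Theorem 2(i). If $\rho(A)<1$, then $\lambda$ is bounded and $V_T\asymp T^2$ by (1.3). Theorem 1(i) gives $\mathbb E|\mathcal E|=O(\sigma^dV_T)\to0$.

For explosive matrices we use the next lemma, proved in Appendix A.

**Lemma 1.** *If $\rho(A)>1$, then $\sup_TV_T<\infty$. Moreover, there is an increasing deterministic sequence $\gamma_t\ge\rho(A)^t$ such that, almost surely,*
$$\liminf_{t\to\infty}\frac{\|x_t\|}{\gamma_t}>0,\qquad U:=\sup_{t\ge1}\frac{\|\tilde x_t\|}{\gamma_t}<\infty,\qquad W:=\inf_{1\le a<b}\frac{\|x_b-x_a\|}{\gamma_b}>0 .$$

If $2\sigma U<W$, then for all $t\ne t'$,
$$\|y_t-x_{t'}\|\ge(W-\sigma U)\gamma_t>\sigma U\gamma_t\ge\|y_t-x_t\| .$$
Since LA minimizes $\sum_t\|y_t-x_{\pi(t)}\|^2$, it then returns the identity. Its error probability is thus at most $\mathbb P(2\sigma U\ge W)$, which tends to zero with $\sigma$, uniformly in $T$. As $\mu\to0$ forces $\sigma\to0$, the statement follows. $\blacksquare$

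### 3.4 Proof of Proposition 1

We need the following properties of the covariances, proved in Appendix B.

**Lemma 2.** *Suppose $\rho(A)\le1$ and $\|A\|\le R$. There is $K=K(d,R)\ge1$ such that the following hold.*

*(i) $\Gamma_{2p}\preceq K\Gamma_p$ for all $p\ge1$.*

*(ii) Let $F$ be a finite set of times and $t\notin F\cup\{0\}$, and put $p=\operatorname{dist}(t,F\cup\{0\})$. Then $\operatorname{Cov}(x_t\mid x_u,\,u\in F)\succeq\Gamma_p/K$.*

*(iii) For $\ell\ge2$, we have $G_\ell\le\sum_{p,q\in[\ell]}g_{\max\{p,q\}}\le CV_\ell$ and $V_{2\ell}\le CV_\ell$.*

*(iv) If $1\le a<b$ and $b\ge2n$, then $\Sigma_{n+a,n+b}\preceq4K^2\Sigma_{ab}$.*

Each value of $\operatorname{dist}(t,F\cup\{0\})$ is taken by at most $2(|F|+1)$ times $t$. By Lemma 2(ii) and (1.4), for every $F\subseteq[\ell]$ and $a\in F$,
$$\sum_{t\in[\ell]\setminus F}\mathbb P(t\sim a\mid x_u,\,u\in F)\le C(|F|+1)\,r^dG_\ell.\tag{3.3}$$

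**Part (i).** The first bound is (1.4). The second follows from (3.3) with $F=\{a,b\}$.

**Part (ii).** Fix $a<b$ and condition on $(x_a,x_b)$. It suffices to bound by $Cr^dV_\ell$ the conditional expected number of other edges $a'<b'$ with $b'\ge b$. There are three kinds.

- Edges sharing a vertex with $\{a,b\}$ contribute at most $Cr^dG_\ell$, by (3.3).

- If $b<a'<b'$, the conditional covariance of $x_{b'}-x_{a'}$ is $\Sigma_{a'-b,b'-b}$. These edges contribute at most $r^dV_\ell$.

- If $a'<b<b'$ and $a'\ne a$, put $q=b'-b$ and $p=\operatorname{dist}(a',\{0,a,b\})$. The vector $x_{b'}-A^qx_b$ has covariance $\Gamma_q$ and is independent of $x_1,\dots,x_b$. The conditional covariance of $x_{b'}-x_{a'}$ is therefore at least
$$\Gamma_q+\Gamma_p/K\succeq\Gamma_{\max\{p,q\}}/K .$$
Each $(p,q)$ arises at most six times, so these edges contribute at most $Cr^d\sum_{p,q\in[\ell]}g_{\max\{p,q\}}$.

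By Lemma 2(iii), the total is at most $Cr^dV_\ell$.

**Part (iii).** Call $u\in F$ a *repeat* if $x_u+v_u$ is within $2r$ of $x_{u'}+v_{u'}$ for some earlier $u'\in F$. Given $x_1,\dots,x_{u-1}$, this has probability at most $2n(2r)^d$. A union bound over $n$-subsets of $F$ shows that there are $n$ or more repeats with probability at most $C_nr^{dn}$.

Otherwise, $F$ contains $n$ non-repeats $u_1,\dots,u_n$, whose points are pairwise more than $2r$ apart. If each $u_i$ has a neighbor $t_i$, the triangle inequality shows that $u_1,\dots,u_n,t_1,\dots,t_n$ are all distinct. For fixed $u_1,\dots,u_n$, sum $\mathbb P(t_i\sim u_i\text{ for all }i)$ over such distinct $t_n,t_{n-1},\dots,t_1$ in turn, using (3.3) each time. The result is at most $C_n(r^dG_\ell)^n$. A union bound over the $u_i$, together with $G_\ell\ge1$, finishes the proof. $\blacksquare$

## 4 Analysis for the sequential estimator

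Call time $t$ *wrong* if $j(t)\ne t$. A correct value $j(t)=t$ is discarded in Step 4 only if it was also selected at a wrong time. Hence, when Steps 2–4 are run,
$$|\mathcal E(\hat\pi_{\rm seq})|\le2\,\#\{\text{wrong times}\}.\tag{4.1}$$
Let $e_t=\hat y_t-y_t$. Since $\hat y_t$ is at least as close to $p_t$ as $y_t$ is,
$$\|e_t\|\le2\|p_t-y_t\|=2\big\|\hat Ae_{t-1}-\sigma\tilde\xi_t+\sigma(\hat A-A)\tilde x_{t-1}\big\|.\tag{4.2}$$

### 4.1 Warm-up: known $A$

Suppose we run Steps 3 and 4 with $\hat A=A$. At the first wrong time $t$, inequality (4.2) gives some $t'\ne t$ with $\|y_{t'}-y_t\|\le2\sigma\|\tilde\xi_t\|$. Given the sequence $(\tilde\xi_u)$, the vector $y_{t'}-y_t$ is Gaussian with covariance $\Sigma_{tt'}$. By (1.4), the error probability is at most
$$2V_T(2\sigma)^d\,\mathbb E\|\tilde\xi_1\|^d$$
for every $A$.

**Remark 5 (The MLE).** For known $A$ and uniform $\pi^*$, the maximum likelihood estimator derived in [2] minimizes the error probability. By the bound above and Theorem 2(ii), this probability has order $\min\{1,\mu\}$, with constants depending on $A$.

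### 4.2 Unknown $A$: proofs of Theorems 2(i) and 3(ii)

If $\rho(A)>1$, Lemma 1 shows that Step 1 returns $\hat\pi_{\rm LA}$ with probability tending to one. Theorem 2(i) then follows from Section 3.3.

Assume now that $\rho(A)\le1$. The next lemma is proved in Appendix C.

**Lemma 3.** *Suppose $\rho(A)\le1$ and $\|A\|\le R$. With probability at least $1-CT^{-2}$,*
$$\|x_T\|\le e^{\sqrt T},\qquad\|\hat A-A\|\le1,\qquad\max_{t\le T}\|(\hat A-A)\tilde x_t\|\le1,\qquad\max_{t\le T}\|\tilde\xi_t\|\le\log T .$$

Call this event $\Omega$. On $\Omega$, Steps 2–4 are run, and (4.2) gives
$$\|e_t\|\le2(R+1)\|e_{t-1}\|+2\sigma\big(\|\tilde\xi_t\|+1\big).\tag{4.3}$$
A *run* is a maximal interval of wrong times.

**Number of runs.** Let $Z$ be the number of ordered pairs $t\ne t'$ with $\|y_{t'}-y_t\|\le2\sigma(\|\tilde\xi_t\|+1)$. If a run starts at $t$, then $e_{t-1}=0$. By (4.3), there are at most $Z$ runs on $\Omega$. Conditioning on $(\tilde\xi_u)$ as in Section 4.1 gives $\mathbb EZ\le C\sigma^dV_T$. Therefore
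$$\mathbb P(\hat\pi_{\rm seq}\ne\pi^*)\le C\sigma^dV_T+CT^{-2},$$
which completes the proof of Theorem 2(i).

**Length of runs.** Assume $\sigma^dG_T\le T^{-\varepsilon}$, and put $n=\lceil4/\varepsilon\rceil$. On $\Omega$, iterating (4.3) shows that
$$\|e_t\|\le r:=C_\varepsilon\sigma\log T$$
during the first $2n$ steps of any run. A run of length at least $2n$ thus gives $2n$ consecutive times $t$ at which $y_t$ has another point within distance $r$.

Apply Proposition 1(iii) conditionally on $(\tilde\xi_u)$, with $v_t=\sigma\tilde x_t$. Such a window of times exists with probability at most
$$C_\varepsilon T(r^dG_T)^n\le C_\varepsilon T^{-3}(\log T)^{dn}\le C_\varepsilon T^{-2}.$$

**Putting it together.** Outside an event of probability $C_\varepsilon T^{-2}$, there are at most $2nZ$ wrong times. By (4.1),
$$\mathbb E|\mathcal E(\hat\pi_{\rm seq})|\le4n\,\mathbb EZ+C_\varepsilon/T\le C_\varepsilon(\sigma^dV_T+1/T).$$
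The assumption implies $\sigma\le1$, so $\sigma\le\sqrt2\,s$. This proves Theorem 3(ii). $\blacksquare$

## 5 Lower bounds for arbitrary estimators

In this section $\pi^*$ is uniform and independent of the innovations. We show that close pairs produce permutations that are nearly as likely as the true one.

### 5.1 Ambiguous pairs

For a sequence $z=(z_1,\dots,z_T)$, let $(Dz)_t=z_t-Az_{t-1}$, with $z_0=0$. Put $y^\pi_t=x^\#_{\pi^{-1}(t)}$. As in [2, Lemma 1], the posterior probability of $\pi$ is proportional to
$$L(\pi)=\exp\Big(-\frac{\|D(y^\pi-x)\|^2}{2\sigma^2}\Big).$$
Let $\tau_{ab}$ be the transposition of $a$ and $b$. For $\kappa>0$, define the set of *ambiguous pairs*
$$\mathcal A(\pi)=\big\{\{a,b\}:a\ne b,\ L(\tau_{ab}\circ\pi)\ge\kappa L(\pi)\big\}.$$

**Lemma 4.** *Every estimator $\hat\pi$ satisfies the following.*

*(i) For $n\ge1$, $\ \kappa n\,\mathbb P\big(\hat\pi=\pi^*,\ |\mathcal A(\pi^*)|\ge n\big)\le\mathbb P(\hat\pi\ne\pi^*)$.*

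*(ii) $\sum_{a=1}^T\mathbb P\big(a\text{ lies in a pair of }\mathcal A(\pi^*)\big)\le(1+1/\kappa)\,\mathbb E|\mathcal E(\hat\pi)|$.*

*Proof.* Condition on the data and on any randomness used by $\hat\pi$. If $|\mathcal A(\hat\pi)|\ge n$, the permutations other than $\hat\pi$ carry at least $\kappa n$ times its posterior mass. This proves (i).

For (ii), fix $a$ and let $j=\hat\pi^{-1}(a)$. Consider the permutations $\pi$ such that $\pi(j)=a$ and $\{a,b\}\in\mathcal A(\pi)$ for some $b$. Map each of them to $\pi'=\tau_{ab}\circ\pi$, using the smallest such $b$. This map is injective, because $b=\pi'(j)$. Moreover, $\pi'(j)\ne a$ and $L(\pi')\ge\kappa L(\pi)$. Hence
$$\kappa\,\mathbb P\big(\pi^*(j)=a,\ a\text{ lies in a pair of }\mathcal A(\pi^*)\big)\le\mathbb P(\pi^*(j)\ne a).$$
Divide by $\kappa$, add $\mathbb P(\pi^*(j)\ne a)$, and sum over $a$. $\blacksquare$

The process $w_t=y_t/\sqrt{1+\sigma^2}$ has the same law as $(x_t)$. For $M\ge0$, put $H=8d+2(M+1)^2$ and define the events
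$$B_{ab}=\Big\{\|w_b-w_a\|\le s,\ \sum_{t\in\{a,a+1,b,b+1\}}\|\tilde\xi_t\|^2\le H\Big\}.$$
From now on we take $\kappa=\exp\big(-\sqrt{2H}(1+\|A\|)-(1+\|A\|)^2\big)$.

**Lemma 5.** *Let $A$ be arbitrary.*

*(i) If $a<b\le T$ and $B_{ab}$ holds, then $\{a,b\}\in\mathcal A(\pi^*)$.*

*(ii) Let $n\ge0$ and $1\le a<b$. On the event $\|\Sigma_{ab}^{-1/2}(A^b-A^a)w_n\|\le M$,*
$$\mathbb P(B_{n+a,n+b}\mid\mathcal F_n)\ge c_M\,s^d(\det\Sigma_{ab})^{-1/2},$$
*where $c_M>0$ depends only on $d$ and $M$.*

*Proof.* (i) The sequence $y^{\tau_{ab}\circ\pi^*}$ is $y$ with entries $a$ and $b$ exchanged. On $B_{ab}$ we have $\|y_a-y_b\|\le\sigma$. So $h=D(y^{\tau_{ab}\circ\pi^*}-y)/\sigma$ is supported on $\{a,a+1,b,b+1\}$ and has norm at most $\sqrt2(1+\|A\|)$. Since $D(y-x)=\sigma\tilde\xi$,
$$\log\frac{L(\tau_{ab}\circ\pi^*)}{L(\pi^*)}=-\langle\tilde\xi,h\rangle-\frac{\|h\|^2}2\ge\log\kappa .$$

(ii) Put $z=(A^b-A^a)w_n$. Then $w_{n+b}-w_{n+a}=z+\Lambda\omega$, where $\omega=(\xi_t,\tilde\xi_t)_{n<t\le n+b+1}$ is a standard Gaussian vector independent of $\mathcal F_n$, and $\Lambda\Lambda^\top=\Sigma_{ab}$.

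If $\|u\|\le s$, then $\|\Sigma_{ab}^{-1/2}(u-z)\|\le M+1$. The conditional density of $z+\Lambda\omega$ at $u$ is therefore at least $c_M(\det\Sigma_{ab})^{-1/2}$.

Given also that $z+\Lambda\omega=u$, the vector $\omega$ has covariance at most $I$ and mean $\Lambda^\top\Sigma_{ab}^{-1}(u-z)$, whose norm is at most $M+1$. The sum of squares in the definition of $B_{n+a,n+b}$ thus has conditional expectation at most $4d+(M+1)^2=H/2$. Apply Markov's inequality and integrate over $u$. $\blacksquare$

### 5.2 Proof of Theorem 3(i)

Take $M=0$, and use the graph of Proposition 1 for the process $w$, with $r=s$, $\ell=T$ and no shifts. Put
$$N'_a=\sum_{b\ne a}\mathbb 1_{B_{ab}}\le N_a,\qquad \mu_a=s^d\sum_{b\ne a}(\det\Sigma_{ab})^{-1/2}.$$
Lemma 5(ii) with $n=0$ gives $\mathbb EN_a'\ge c\mu_a$. Proposition 1(i) gives $\mathbb EN_a^2\le\mu_a(1+Cs^dG_T)$. By Cauchy–Schwarz,
$$\mathbb P(N'_a>0)\ge\frac{c\,\mu_a}{1+s^dG_T}.$$
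Since $\sum_a\mu_a=2\mu$, the result follows from Lemmas 5(i) and 4(ii). $\blacksquare$

### 5.3 Proof of Theorem 2(ii)

**The bound $c_A\min\{1,\mu\}$.** Take $M=0$ and let $N'=\sum_{a<b\le T}\mathbb 1_{B_{ab}}$. Lemmas 4(i) and 5(i) give
$$\mathbb P(N'>0)\le(1+1/\kappa)\,\mathbb P(\hat\pi\ne\pi^*).$$
If $\rho(A)\le1$, then $\mathbb EN'\ge c\mu$ by Lemma 5(ii), and $\mathbb E(N')^2\le\mu+C\mu^2$ by Proposition 1(ii). Hence $\mathbb P(N'>0)\ge c\min\{1,\mu\}$. If $\rho(A)>1$, then $V_T$ is bounded by Lemma 1, and so $\mathbb P(N'>0)\ge\mathbb P(B_{12})\ge c_A\mu$.

Now suppose $\mu\to\infty$. Then $V_\ell\to\infty$ as $\ell\to\infty$, and hence $\rho(A)\le1$. We divide time into epochs, each of which has a fixed chance of containing an ambiguous pair. Fix $M>0$ and an integer $m$.

**Construction of the epochs.** Set $n_0=0$. Let $\ell_i$ be the least $\ell\ge2$ with
$$V_\ell\ge\max\{s^{-d},\,2V_{2n_i}\},$$
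and put $n_{i+1}=n_i+\ell_i+1$. Since $V_\ell$ is nondecreasing in $\ell$, we have $\ell_i>2n_i$, and therefore $2n_{i+1}\le4\ell_i$.

If $\ell_i=2$, then $V_{\ell_i}\le1\le s^{-d}$. Otherwise Lemma 2(iii) gives $V_{\ell_i}\le CV_{\ell_i-1}$, and $V_{\ell_i-1}$ is below the displayed maximum. In both cases, two further uses of Lemma 2(iii) give
$$s^dV_{2n_{i+1}}\le s^dV_{4\ell_i}\le C_1\max\{1,\,s^dV_{2n_i}\}$$
for a constant $C_1\ge1$. Thus $s^dV_{2n_m}\le C_1^m$. Since $s^dV_T\to\infty$, we have $n_m\le T$ for all large $T$.

**One epoch.** Call $i$ *good* if $i=0$ or $\|\Gamma_{n_i}^{-1/2}w_{n_i}\|\le M/(2K)$. Write $n=n_i$, $\ell=\ell_i$, and
$$Y_i=\sum_{1\le a<b\le\ell,\ b>2n}\mathbb 1_{B_{n+a,n+b}} .$$
For the pairs in this sum, Lemma 2(iv) gives
$$(A^b-A^a)\operatorname{Cov}(w_n)(A^b-A^a)^\top=\Sigma_{n+a,n+b}-\Sigma_{ab}\preceq4K^2\Sigma_{ab}.$$
So the hypothesis of Lemma 5(ii) holds for all of them when $i$ is good. In that case,
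$$\mathbb E[Y_i\mid\mathcal F_n]\ge c_Ms^d(V_\ell-V_{2n})\ge c_Ms^dV_\ell/2 .$$

Given $\mathcal F_n$, the process $(w_{n+t})_t$ is a copy of $(x_t)$ shifted by $v_t=A^tw_n$. Since $s^dV_\ell\ge1$, Proposition 1(ii) gives $\mathbb E[Y_i^2\mid\mathcal F_n]\le C(s^dV_\ell)^2$. Hence $\mathbb P(Y_i>0\mid\mathcal F_{n_i})\ge p$ for good $i$, where $p=p(d,R,M)>0$.

**Putting it together.** Each $i$ fails to be good with probability at most $4K^2d/M^2$. By Markov's inequality, at least half of $0,\dots,m-1$ are good, except with probability $8K^2d/M^2$.

The variable $Y_i$ is $\mathcal F_{n_{i+1}}$-measurable. Therefore
$$\sum_{i<m}\big(\mathbb 1_{Y_i>0}-\mathbb P(Y_i>0\mid\mathcal F_{n_i})\big)$$
is a sum of martingale differences, with variance at most $m$. Distinct epochs give distinct ambiguous pairs, so Chebyshev's inequality yields
$$\mathbb P\big(|\mathcal A(\pi^*)|<pm/4\big)\le\frac{8K^2d}{M^2}+\frac{16}{p^2m}.$$
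By Lemma 4(i), for $m\ge4/p$,
$$\limsup_{T\to\infty}\mathbb P(\hat\pi=\pi^*)\le\frac{8K^2d}{M^2}+\frac{16}{p^2m}+\frac4{\kappa pm}.$$
Let $m\to\infty$ and then $M\to\infty$. $\blacksquare$

## 6 Conclusion and open questions

We determined the worst-case effect of temporal dependence on linear assignment over $\|A\|\le\theta\le1$, and the threshold for perfect recovery for every fixed system matrix. In order of magnitude, dependence never lowers the noise level that the best estimator can tolerate, although it can lower the level that linear assignment tolerates. Three questions remain.

- **Partial recovery at high noise.** We do not know whether the condition in Theorem 3(ii) can be relaxed to $\sigma^dG_T\le c$, possibly for a different estimator.

- **Growing dimension.** Theorem 1(i) and (ii) are explicit in $d$, but our other results have constants that depend on $d$. The threshold for $d\gtrsim\log T$ is open.

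- **Mildly explosive systems.** Our results for $\rho(A)>1$ concern a fixed matrix. They do not cover sequences with $\rho(A)\downarrow1$ as $T\to\infty$.

## Appendix A. Proof of Lemma 1

Write $\rho=\rho(A)>1$. Among the Jordan blocks with eigenvalue of modulus $\rho$, choose one of largest size $m$, with eigenvalue $\zeta$.

**Bound on $V_T$.** The coefficient of $\xi_1$ in $x_b-x_a$ is $A^{b-1}-A^{a-1}$. Since $\Sigma_{ab}\succeq I$,
$$(\det\Sigma_{ab})^{1/2}\ge\|\Sigma_{ab}\|^{1/2}\ge|\zeta^{b-1}-\zeta^{a-1}|\ge(\rho-1)\rho^{b-2}.$$
Summing the reciprocals over $a<b$ shows that $V_T$ is bounded.

**Growth of the trajectory.** Put $\gamma_t=t^{m-1}\rho^t$. The Jordan form gives $\|A^{t-j}\|\le C_A\gamma_t\rho^{-j}$ for $1\le j\le t$. Hence $U\le C_A\sum_j\rho^{-j}\|\tilde\xi_j\|<\infty$ almost surely.

We next use the classical convergence of a normalized explosive process (compare [1]). Choose a complex row vector $v$ with $v(A-\zeta I)^m=0$ and $v':=v(A-\zeta I)^{m-1}\ne0$. Then
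$$vA^n=\sum_{l<m}\binom nl\zeta^{n-l}\,v(A-\zeta I)^l .$$
Dominated convergence in $vx_t=\sum_{j\le t}vA^{t-j}\xi_j$ gives, almost surely,
$$\frac{vx_t}{t^{m-1}\zeta^t}\longrightarrow Z:=\frac{\zeta^{1-m}}{(m-1)!}\sum_{j\ge1}\zeta^{-j}v'\xi_j .$$
The variable $Z$ is a nonzero linear function of $\xi_1$ plus an independent term, so $Z\ne0$ almost surely. This proves that $\liminf_t\|x_t\|/\gamma_t>0$.

**Separation.** We have $|vx_t|/\gamma_t\to|Z|$ and $\gamma_t\to\infty$. Also, $\gamma_a\le\gamma_b/\rho$ for $a<b$. Therefore
$$\liminf_{b\to\infty}\ \min_{a<b}\frac{|v(x_b-x_a)|}{\gamma_b}\ge(1-1/\rho)|Z|>0 .$$
The points $x_t$ are almost surely distinct, which takes care of the finitely many remaining pairs. Thus $W>0$. $\blacksquare$

## Appendix B. Proof of Lemma 2

**(i)** If $p<d$, then $\Gamma_{2p}\preceq\|\Gamma_{2d}\|I\preceq C\Gamma_p$. Otherwise, let $m=\lfloor p/d\rfloor$ and $B=A^m$, so that $dm\le p$ and $2p\le4dm$.

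Since $\rho(B)\le1$, the coefficients of the characteristic polynomial of $B$ are at most $2^d$ in modulus. By repeated use of the Cayley–Hamilton theorem, for $0\le i<4d$,
$$B^i=\sum_{l=0}^{d-1}c_{il}B^l,$$
with real coefficients bounded in terms of $d$ alone. Cauchy–Schwarz and (1.2) give
$$B^i\Gamma_m(B^i)^\top\preceq\Big(\sum_lc_{il}^2\Big)\sum_{l<d}B^l\Gamma_m(B^l)^\top\preceq C\,\Gamma_{dm}.$$
Summing over $i<4d$ yields $\Gamma_{2p}\preceq\Gamma_{4dm}\preceq C\Gamma_p$.

**(ii)** Conditioning a Gaussian vector on more variables decreases its covariance. By the Markov property, it is therefore enough to condition on $x_{t-p}$ and $x_{t+p}$.

Given $x_{t-p}$, the vector $x_t$ has covariance $\Gamma_p$. The vector $x_{t+p}-A^px_t$ is independent of both and also has covariance $\Gamma_p$. The conditional precision matrix of $x_t$ is thus
$$\Gamma_p^{-1}+(A^p)^\top\Gamma_p^{-1}A^p=\Gamma_p^{-1/2}(I+Q^\top Q)\Gamma_p^{-1/2},\qquad Q=\Gamma_p^{-1/2}A^p\Gamma_p^{1/2}.$$
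By (1.2) and part (i), $I+QQ^\top=\Gamma_p^{-1/2}\Gamma_{2p}\Gamma_p^{-1/2}\preceq KI$. Since $Q^\top Q$ and $QQ^\top$ have the same spectrum, the precision is at most $K\Gamma_p^{-1}$.

**(iii)** The first inequality follows by keeping only the terms with $p=q$. By (1.3), $V_\ell\ge2^{-d}\sum_{b\le\ell}(b-1)g_b$. Also, $V_\ell\ge V_2\ge c$. Hence
$$\sum_{p,q\in[\ell]}g_{\max\{p,q\}}=\sum_{b\le\ell}(2b-1)g_b\le1+3\sum_{b\le\ell}(b-1)g_b\le CV_\ell .$$

In $V_{2\ell}$, the pairs inside each half of $[2\ell]$ contribute at most $V_\ell$, because $\Sigma_{\ell+a,\ell+b}\succeq\Sigma_{ab}$ by (1.2). The remaining pairs have the form $(\ell+1-p,\ell+q)$ with $p,q\in[\ell]$. Each contributes at most $g_{p+q-1}\le g_{\max\{p,q\}}$. Thus $V_{2\ell}\le CV_\ell$.

**(iv)** If $a\ge n$, then $\Gamma_{n+a}\preceq K\Gamma_a$, and (1.2) gives $\Sigma_{n+a,n+b}\preceq K\Sigma_{ab}$. If $a<n$, then $k=b-a$ satisfies $n+b\le4k$. By (1.3) and part (i),
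$$\Sigma_{n+a,n+b}\preceq4\Gamma_{4k}\preceq4K^2\Gamma_k\preceq4K^2\Sigma_{ab}.\qquad\blacksquare$$

## Appendix C. Proof of Lemma 3

By enlarging $C$, we may assume that $T$ is large in terms of $d$ and $R$. Put
$$u_t=\Gamma_T^{-1/2}x_t,\qquad\tilde u_t=\Gamma_T^{-1/2}\tilde x_t,\qquad S=\sum_{t<T}u_tu_t^\top,\qquad P=\sum_{t<T}\xi_{t+1}u_t^\top .$$
When $S$ is invertible, $\hat A-A=PS^{-1}\Gamma_T^{-1/2}$.

**Upper bounds.** For $t\le T$, the vectors $u_t,\tilde u_t,\tilde\xi_t$ are centered Gaussians with covariance at most $I$. Except with probability $CT^{-2}$, they all have norm at most $\log T$. On this event $\|S\|\le T\log^2T$. Moreover $\|x_T\|\le e^{\sqrt T}$, because $\|\Gamma_T\|\le K^{\lceil\log_2T\rceil}$.

On the same event, $P$ equals $\sum_{t<T}\xi_{t+1}u_t^\top\mathbb 1_{\|u_t\|\le\log T}$. By successive conditioning, each entry of this sum has moment generating function at most $\beta\mapsto\exp(\beta^2T\log^2T/2)$. Hence $\|P\|\le d\sqrt T\log^2T$, outside a further event of probability $CT^{-2}$.

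**Determinant of $S$.** Let $m=16d$, $k=\lfloor(T-1)/(m(d+1))\rfloor$ and $\eta=T^{-1/(8d)}$. Lemma 2(i) gives $\Gamma_T\preceq C\Gamma_k$. So, given $\mathcal F_t$, the vector $u_{t+k}$ is Gaussian with covariance at least $cI$. Define
$$\Delta_t=\big|\det[u_{t+k},u_{t+2k},\dots,u_{t+dk}]\big| .$$
This is the product of the distances from each column to the span of the preceding ones. The $i$-th distance is at least $|\langle v,u_{t+ik}\rangle|$, where $v$ is an $\mathcal F_{t+(i-1)k}$-measurable unit normal to that span. It follows that
$$\mathbb P(\Delta_t\le\eta^d\mid\mathcal F_t)\le C\eta .$$

For $0\le j\le m$, put $t_j=j(d+1)k$. Say that block $j<m$ *succeeds* if $\Delta_t>\eta^d$ for at least half of the times $t\in(t_j,t_j+k]$. This event is $\mathcal F_{t_{j+1}}$-measurable. By Markov's inequality, its conditional probability given $\mathcal F_{t_j}$ is at least $1-2C\eta$. So some block succeeds, except with probability $(2C\eta)^m\le CT^{-2}$.

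Within a block, the indices $t+ik$ with $t\in(t_j,t_j+k]$ and $i\in[d]$ are distinct and less than $T$. Minkowski's determinant inequality [8] states that $\det^{1/d}$ is superadditive on positive semidefinite $d\times d$ matrices. Applied to a successful block, it gives
$$(\det S)^{1/d}\ge\sum_{t\in(t_j,t_j+k]}\Delta_t^{2/d}\ge k\eta^2/2 .$$
Hence $\det S\ge cT^{d-1/4}$.

**Putting it together.** With probability at least $1-CT^{-2}$,
$$\|S^{-1}\|\le\frac{\|S\|^{d-1}}{\det S}\le CT^{-3/4}(\log T)^{2d-2},\qquad \|PS^{-1}\|\le CT^{-1/4}(\log T)^{2d}.$$
For large $T$, both $\|\hat A-A\|\le\|PS^{-1}\|$ and $\|(\hat A-A)\tilde x_t\|\le\|PS^{-1}\|\log T$ are then at most one. $\blacksquare$
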